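# Differentially Private Multi-Party Data Release with Noisy Identifiers: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In *differentially private (DP) multi-party data release*, parties holding different attributes each publish one private message, and an analyst trains models on the combined attributes. Existing theory assumes that the records are aligned or carry exact keys. We study tables that cover partly different subjects and can be linked only through noisy identifiers. We show that a single number decides what can be learned: the strong data processing constant $\eta$ of the noise in one identifier field. If $\eta>2/3$, the joint distribution of the attributes can be learned for any number of parties, and the best error exponent valid for all numbers of parties is $3/2-1/\eta$. If $\eta<2/3$, then beyond a constant number of parties no release supports consistent logistic regression, however long the identifiers are. For uniform bit strings, the threshold is reached when two copies of an identifier disagree in one bit out of six. Linear regression has no such threshold, and we determine its rate for every identifier distribution.

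## 1 Introduction

Wu et al. (2022) considered organizations that hold different attributes of the same people and publish them under differential privacy. They gave two releases from which linear regression can be trained consistently, and they left two questions open. Can consistency be extended to logistic regression? What happens when the parties' sets of subjects differ? Optimal rates for aligned tables have since been found for correlation, covariance and linear regression (Chakraborty et al., 2025; Zare Moayedi et al., 2026; Auddy et al., 2026). These results take the matching between the tables to be public.

That assumption is often unrealistic. Independent clinics have overlapping patient lists, and being on a list is itself private. They may also have no common key. Each holds a description of the patient, such as a name, an address or a biometric reading, recorded with its own errors.

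There are two obvious responses. The clinics could link their records first, but this requires a trusted curator or a joint protocol, which a release is meant to avoid. Or each could hash its identifiers into a private sketch, but one wrong field changes the hash. Still, $O(\log n)$ noisy fields suffice to link $n$ subjects perfectly when privacy is not required. One might therefore expect long identifiers to be enough for a private release as well. We show that they are not.

In summary, we treat the two open questions together and obtain the following results.

* **A sharp threshold (Theorems 1–3).** For $\eta>2/3$, noisy counts in random filters reveal the whole joint distribution, with an exponent that is optimal as the number of parties grows. For $\eta<2/3$ and sufficiently many parties, no release supports consistent logistic regression.
* **Linear regression (Theorem 4).** Its effective sample size is a spectral quantity of the identifier noise. It is attained by computing the mixing matrix of Wu et al. from the identifiers.
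* **Two, three and four parties (Section 5).** For long bit strings with $\eta\le1/2$, the optimal error is $n^{-1/2}$ for a two-party moment and $n^{-1/4}$ for a three-party moment, up to logarithms. A four-party moment cannot be estimated consistently.

The obstruction is particular to release. With long identifiers, letting just one party speak after the others restores the rate $n^{-1/2}$, up to logarithms, for every $\eta>0$ (Proposition 6).

## 2 Preliminary

A *table* is a finite multiset of records. Two tables are adjacent if one is obtained from the other by adding a record.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$.

Throughout, $0<\varepsilon<1$ and $0\le\delta\le1/2$. For $\delta>0$ put $\sigma_{\varepsilon,\delta}=\sqrt{2\log(1.25/\delta)}/\varepsilon$.

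**Lemma 1** (Dwork and Roth, 2014). *Adding independent Laplace noise of scale $\Delta/\varepsilon$ to a statistic of $\ell^1$ sensitivity $\Delta$ is $(\varepsilon,0)$-DP. Adding independent Gaussian noise of standard deviation $\Delta\sigma_{\varepsilon,\delta}$ to a statistic of $\ell^2$ sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.*

*Hypercontractivity* measures how much noise smooths a function. Let $(Z,U)$ be dependent random variables on finite sets, and write $(Wf)(z)=\mathbb E[f(U)\mid Z=z]$. For $s\ge2$, let $p(s)$ be the least $p\ge1$ such that $\|Wf\|_s\le\|f\|_p$ for all $f$. Put
$$\gamma(s)=\frac{s}{p(s)}\ge1,\qquad \eta=\sup_{Q_Z\ne P_Z}\frac{\mathrm{KL}(Q_U\|P_U)}{\mathrm{KL}(Q_Z\|P_Z)},$$
where $Q_U$ is the output of the channel $Z\to U$ on input $Q_Z$. The number $\eta\in(0,1]$ is the *strong data processing constant*.

**Lemma 2** (Ahlswede and Gács, 1976; see Anantharam et al., 2013). *The inequality $\|Wf\|_s\le\|f\|_{p(s)}$ also holds for functions of any number of independent copies of $(Z,U)$. The function $\gamma(s)$ is nondecreasing and tends to $1/\eta$ as $s\to\infty$.*

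We also use three standard facts about *Poisson processes* (Last and Penrose, 2017).

**Lemma 3.** *Let $\Pi$ be a Poisson process with intensity $\nu$ on a finite set, and let $\nabla_tH=H(\Pi+t)-H(\Pi)$ be the effect of adding a point $t$.*

1. *The joint cumulant of the sums $\sum_{t\in\Pi}f_j(t)$, $j\le r$, is $\sum_t\nu(t)\prod_jf_j(t)$.*
2. *For square-integrable $H$, $\operatorname{Var}H\le\sum_t\nu(t)\,\mathbb E(\nabla_tH)^2$.*
3. *For bounded $H$, the derivative of $\mathbb EH$ with respect to $\nu(t)$ is $\mathbb E\nabla_tH$.*

## 3 Notation and Problem Setup

**Notations.** There are $m\ge2$ parties. A subject has attributes $x=(x^1,\dots,x^m)$, a true identifier $z$, recorded identifiers $u^1,\dots,u^m$, and presence indicators $I_1,\dots,I_m$. The table $D^j$ of party $j$ consists of the records $(u^j,x^j)$ of the subjects with $I_j=1$.

**Assumption 1.** The number of subjects is Poisson with mean $n$, and subjects are i.i.d. Within a subject, the attributes, identifiers and indicators are independent of one another. The attributes have an unknown law $\mathcal P$. The identifiers take finitely many values, and $u^1,\dots,u^m$ are i.i.d. given $z$. The indicators are i.i.d. Bernoulli$(q)$, with $0<q<1$.

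For example, $q=0.99$ describes nearly identical sets of subjects. We write $\mu$ for the law of $u^j$, restricted to its support, and $(Wf)(z)=\mathbb E[f(u^j)\mid z]$.

**Assumption 2.** Every attribute lies in $[-1,1]$.

**Assumption 3.** The identifier has $\ell$ fields, and $(z,u^j)$ consists of $\ell$ independent copies of a fixed pair $(Z,U)$ as in Section 2.

Everything except $\mathcal P$ is known. Constants $c,C$ may depend on $m$, $q$ and the law of one field, but never on $n$ or $\ell$. Statements with $O_{\mathbb P}$ are for fixed $\varepsilon$ and a fixed finite attribute set, and are uniform in $\mathcal P$.

**Dataset release algorithm.** As in Wu et al. (2022), the parties share a random variable $B$ that is independent of the data. Party $j$ computes a message $M_j$ from $D^j$, $B$ and its own random coins. The release is $(B,M_1,\dots,M_m)$. Messages may have any form and size.

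**Privacy constraint.** For every $j$ and every value of $B$, the map $D^j\mapsto M_j$ must be $(\varepsilon,\delta)$-DP.

**Utility target.** A training algorithm is a function of the release. It is *consistent* for a loss if its output $\hat w$ converges in probability to the population minimizer $w^*$ whenever that minimizer exists and is unique. The logistic loss is $\log(1+e^{-y\,w^\top x})$, where the label $y$ is a $\pm1$ attribute and $x$ here denotes the features.

## 4 Methodology

We first give a release for the whole distribution. We then prove a bound for all releases and deduce the threshold. Finally we treat second and third moments, which remain learnable below the threshold.

### 4.1 Filter Counts with Cumulant Training

**Dataset release algorithm.** To learn the joint law of $r$ parties, we use a set of identifiers that is small, yet often contains all $r$ copies of one identifier. Fix $\bar\gamma>\gamma(r)$ with $\bar\gamma<3/2$. Lemma 4 in the Appendix gives a set $A$ of strings on $h=O(\log n)$ fields such that
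$$\mathbb P[u^1\in A]\le1/n,\qquad \rho:=\mathbb P[u^1,\dots,u^r\in A]\ge cn^{-\bar\gamma}.\tag{1}$$
The parties apply this set to $n$ random choices of fields and publish noisy counts.

**Training algorithm.** Most records that meet in a filter belong to different subjects. A joint cumulant of the counts removes these coincidences and leaves the contribution of subjects common to all $r$ parties.

> **Algorithm 1** (parameters $A$ and $\zeta>0$)
>
> *Dataset release*
> 1. $B$ consists of $n$ independent uniform ordered lists $S_i$ of $h$ distinct fields. Filter $i$ is $A_i=\{u:u_{S_i}\in A\}$.
> 2. Party $j$ discards every record whose identifier lies in more than $\Delta=n^\zeta$ filters.
> 3. For each $i$ and each attribute value $x^j$, it publishes $Y_i^j(x^j)$: the number of remaining records in $A_i$ with that value, plus Laplace noise of scale $\Delta/\varepsilon$.
>
> *Training, for a set $J$ of $r$ parties and a value $x=(x^j)_{j\in J}$*
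> 1. For each nonempty $K\subseteq J$, compute $\hat a_K=\frac1n\sum_i\prod_{j\in K}Y_i^j(x^j)$.
> 2. Summing over the partitions $\tau$ of $J$, return
> $$\hat{\mathcal P}_J(x)=\frac1{nq^r\rho}\sum_\tau(-1)^{|\tau|-1}(|\tau|-1)!\prod_{K\in\tau}\hat a_K .$$

The counts have $\ell^1$ sensitivity at most $\Delta$ for every $B$, so the release is $(\varepsilon,0)$-DP. Define
$$\alpha_-(r)=\tfrac32-\gamma(r).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, the attribute set is finite, and $\ell/\log n\to\infty$. Let $2\le r\le m$ and $0<\alpha<\alpha_-(r)$. With suitable parameters, Algorithm 1 estimates the joint law $\mathcal P_J$ of any $r$ parties with*
$$\|\hat{\mathcal P}_J-\mathcal P_J\|_1=O_{\mathbb P}(n^{-\alpha}).$$

Informally, the $n$ filters capture about $n^{2-\gamma(r)}$ true matches, against fluctuations of order $n^{1/2}$.

### 4.2 Limits of Every Release

Let $\Phi(k)$ be the class of maps $\phi$ from recorded identifiers to a Euclidean space, of any dimension, such that
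$$\|\phi(u)\|^2\le k\ \text{ for all }u,\qquad \mathbb E\langle v,\phi(u)\rangle^2\le\|v\|^2\ \text{ for all }v.$$
With $z,z'$ independent true identifiers, define
$$\Lambda_r(k)=\max_{\phi\in\Phi(k)}\mathbb E\,\big|\langle W\phi(z),W\phi(z')\rangle\big|^r.$$
The maximum exists because only the finite Gram matrix of $\phi$ matters.

The lower bound has two steps. First, every private message defines a map in $\Phi(n\varepsilon^2)$ through its response to one added record. Privacy gives the first constraint, and the subjects seen only by that party give the second. The information about an $r$-party moment is then at most $Cn^{2-r}\Lambda_r(n\varepsilon^2)$ (Lemma 5).

Second, we bound $\Lambda_r$ by applying hypercontractivity once in $z'$ and once in $z$, with an interpolation in between (Lemma 6). Both applications are needed to reach $2/3$. A single one would prove impossibility only for $\eta<1/2$. The resulting exponent is
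$$\alpha_+(r)=\frac{3-g(r)-g\big(r+2-2g(r)\big)}2,\qquad\text{where } g(s)=\min\{s/2,\gamma(s)\}.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and all attributes are $\pm1$. Let $\chi$ be a product of one attribute from each of $r\ge2$ parties. Let $\mathcal P_\theta=\mathcal P_0+\theta\chi\cdot\mathrm{Unif}$ satisfy $\mathcal P_\theta\ge\frac14\mathrm{Unif}$ for $|\theta|\le\frac12$, where $\mathrm{Unif}$ is the uniform law. For every $\ell$ and every private release with $\delta\le n^{-3/2}$, the laws of the release under $\mathcal P_\theta$ and $\mathcal P_0$ have total variation distance at most*
$$C|\theta|\big(n^{\alpha_+(r)}+n^{-1/2}\big).$$
*In particular, the minimax error for $\mathbb E\chi$ is at least $c\min\{1,n^{-\alpha_+(r)}\}$.*

Both $\alpha_-(r)$ and $\alpha_+(r)$ tend to $3/2-1/\eta$. This gives the main result.

**Theorem 3 (threshold).** *Suppose Assumptions 1–3 hold, $\varepsilon$ is fixed, and $\delta\le n^{-3/2}$.*

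1. *Let $\eta>2/3$ and $\ell/\log n\to\infty$. For every $m$, some $(\varepsilon,0)$-DP release supports consistent logistic regression. For finite attribute sets, $\mathcal P$ can be estimated with error $O_{\mathbb P}(n^{-\alpha})$ for every $\alpha<3/2-1/\eta$. Every $\alpha>3/2-1/\eta$ is unattainable once $m$ is large enough.*
2. *Let $\eta<2/3$. There is an $m_0$, depending only on the law of one field, such that for $m\ge m_0$ no private release supports consistent logistic regression. This holds for every sequence of lengths $\ell$, with one binary feature per party and the label held by the first party.*

### 4.3 Spectral Mixing prior to Gaussian Mechanism

Let each party hold $d$ attributes, and let $\Sigma=\mathbb E\,xx^\top$. Following Wu et al., one release must serve every linear regression task, that is, every choice of a label $b$ and a feature set $S$. The target is $w^*=\Sigma_{SS}^{-1}\Sigma_{Sb}$.

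**Dataset release algorithm.** Wu et al. give each record a mixing vector according to its row number. We compute the mixing vector from its identifier. Put $\sigma=\sigma_{\varepsilon/2,\delta/2}$ and $k=n/(d\sigma^2)$. Let $\phi_0$ attain $\Lambda_2(k)$, and set
$$\phi=\tfrac12(\phi_0-\mathbb E\phi_0),\qquad G=\mathbb E\big[W\phi(z)\,W\phi(z)^\top\big].$$

**Training algorithm.** The analyst weights the mixed coordinates by $G$, which measures how well they survive the noise.

> **Algorithm 2**
>
> *Dataset release.* With independent standard Gaussian matrices $R^j,\tilde R^j$, party $j$ publishes
> $$Y^j=\frac1{\sqrt n}\sum_{(u,x)\in D^j}\phi(u)x^\top+R^j,\qquad \hat\Sigma^j=\frac1{nq}\Big(\sum_{(u,x)\in D^j}xx^\top+d\sigma\tilde R^j\Big).$$
>
> *Training.* Use the $\hat\Sigma^j$ as the diagonal blocks of $\hat\Sigma$. For attributes $a,b$ of different parties, with released columns $Y_a,Y_b$, set $\hat\Sigma_{ab}=Y_a^\top GY_b/(q^2\|G\|_F^2)$. Return $\hat w=\hat\Sigma_{SS}^{-1}\hat\Sigma_{Sb}$.

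The two statistics have $\ell^2$ sensitivities at most $\sqrt{kd/n}=1/\sigma$ and $d/(nq)$. The release is therefore $(\varepsilon,\delta)$-DP by composition.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, with an arbitrary identifier law, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$. The following hold with constants depending only on $m$ and $q$.*

1. *For every task and every $0<\beta\le d^{-1/2}$, Algorithm 2 satisfies*
$$\mathbb P\big[\|\hat w-w^*\|>\beta\big]\le\frac{Cd}{\beta^2\,\Lambda_2\big(n/(d\sigma^2)\big)}.$$
2. *Let $n\ge C$ and $\delta\le n^{-3/2}$. For every private release and training algorithm, there are a distribution and a task for which*
$$\mathbb P\Big[\|\hat w-w^*\|^2\ge\frac{c\,d}{\Lambda_2(n\varepsilon^2/d)+d^4}\Big]\ge c.$$

Rescaling $\phi$ shows that $\Lambda_2(tk)\le t^2\Lambda_2(k)$ for $t\ge1$. So once $\Lambda_2(n\varepsilon^2/d)\ge d^4$, the optimal error is $\sqrt{d/\Lambda_2(n\varepsilon^2/d)}$, up to factors logarithmic in $1/\delta$.

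Mixing by products of two fields handles third moments.

**Theorem 5.** *Suppose Assumptions 1–3 hold, $\ell\ge3\sqrt n$ and $n\ge\sigma_{\varepsilon,\delta}^2$. For scalar attributes $x^1,x^2,x^3$ of three parties, some private release estimates $\mathbb E[x^1x^2x^3]$ with root mean squared error at most $C\sigma_{\varepsilon,\delta}^{3/2}n^{-1/4}$.*

**Comparison with a curator and with two rounds.** Neither of these models has the threshold.

**Proposition 6.** *Suppose Assumptions 1–3 hold and the attribute set is finite.*

1. *If $\ell\ge C\log n$, an $(\varepsilon,0)$-DP curator who sees all tables can estimate $\mathcal P$ with error $O_{\mathbb P}(n^{-1/2})$.*
2. *If $\ell\ge mn$ and party $m$ may read the other messages before publishing, then error $O_{\mathbb P}(\sigma_{\varepsilon,\delta}^{m}n^{-1/2})$ is attainable with every message $(\varepsilon,\delta)$-DP.*

## 5 Evaluation on Bit-String Identifiers

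We evaluate the bounds in closed form when each field is a uniform $\pm1$ bit and each party records it wrongly with probability $t\in(0,1/2)$. Here $\eta=(1-2t)^2$, and two recorded copies of a bit disagree with probability $(1-\eta)/2$. The sharp Bonami–Beckner inequality (O'Donnell, 2014) gives
$$\gamma(s)=\frac{s}{1+\eta(s-1)}.$$

**The threshold.** At $\eta=2/3$ we still have $\gamma(m)<3/2$ for every $m$, so the construction in Theorem 3 applies. Hence, for $\ell/\log n\to\infty$, *consistent logistic regression is possible for every number of parties if and only if the disagreement rate is at most $1/6$.*

**Few parties.** Let $\eta\le1/2$, so that $g(s)=s/2$ for $s\le3$. Then $\alpha_+(2)=1/2$ and $\alpha_+(3)=1/4$. For $r\ge4$, put $s=r+2-2g(r)$. If $s\le3$, then $g(r)+g(s)=r/2+1\ge3$. Otherwise both terms are at least $g(3)=3/2$. In both cases $\alpha_+(r)\le0$.

For $\ell\ge3\sqrt n$, fixed $\varepsilon$ and $\delta=n^{-2}$, this gives the following optimal errors, up to logarithms.

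| Parties in the moment | Private release | Private curator |
|---|---|---|
| 2 | $n^{-1/2}$ | $n^{-1/2}$ |
| 3 | $n^{-1/4}$ | $n^{-1/2}$ |
| 4 or more | bounded away from 0 | $n^{-1/2}$ |

The upper bounds come from Algorithm 2 and Theorem 5. The proof of Theorem 3 shows that $m_0=4$ works in this range.

**Identifier length.** Let $K$ be the operator on $L^2(\mu)$ with kernel $\langle\phi(u),\phi(u')\rangle$, where $\phi\in\Phi(k)$. Then $0\preceq K\preceq I$ and $\operatorname{tr}K\le k$. The quantity maximized in $\Lambda_2$ is
$$\operatorname{tr}\big[(KW^*W)^2\big]\le\operatorname{tr}\big[K(W^*W)^2\big].$$
The parity on a set $S$ of fields is an eigenfunction of $W^*W$ with eigenvalue $\eta^{|S|}$. For integer $k\le2^\ell$, it follows that
$$\Lambda_2(k)=\text{the sum of the $k$ largest numbers }\eta^{2|S|},\quad S\subseteq[\ell].$$
The maximum is attained by the $k$ parities of lowest degree.

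If $\ell\ge n^c$, there are enough parities of bounded degree, so $\Lambda_2(k)\asymp k$ for $1\le k\le n$. The regression error is then $\tilde\Theta(d/(\varepsilon\sqrt n))$ for large $n$. Shorter identifiers can cost a polynomial factor. For every integer $i\ge0$ we have $\Lambda_2(n)\le\sum_{j\le i}\binom{\ell}{j}+n\eta^{2i}$. If $\ell=O(\log n)$, taking $i$ to be a small multiple of $\log n$ gives $\Lambda_2(n)\le n^{1-\Omega(1)}$. This holds even when a curator could link every record.

## 6 Related Work

**Differentially private multi-party data release.** The release model and the idea of mixing records before adding noise come from Wu et al. (2022). For aligned tables, Chakraborty et al. (2025), Zare Moayedi et al. (2026) and Auddy et al. (2026) give minimax rates for correlation, covariance and linear regression. McGregor et al. (2010) give lower bounds for two-party inner products, and Amorino and Gloter (2023) treat higher moments under componentwise local privacy. With public alignment, consistent estimation is possible for any fixed number of parties. Private sketches for set and join sizes (Pagh and Stausholm, 2020; Pagh and Sejer, 2026) allow different subject sets but use exact keys.

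**Record linkage.** Cullina et al. (2018) determine when databases can be aligned without privacy. Jiao et al. (2025) study the detection of dependence between unaligned samples. They use inner products of eigenfunction embeddings, and Algorithm 2 is a private version of that idea. He et al. (2017) link records by interactive secure computation. Lin et al. (2023) privatize a regression after linkage has taken place. We know of no earlier minimax bound or consistency threshold for private release with noisy identifiers.

**Filters and information inequalities.** The sets in Algorithm 1 are locality-sensitive filters (Becker et al., 2016; Ahle and Knudsen, 2020). Andoni et al. (2023) use related partitions for private near-neighbor counting. Noise stability and hypercontractivity are known to limit hashing (O'Donnell et al., 2014) and agreement on random bits (Bogdanov and Mossel, 2011). Lemma 6 must also cover signed, vector-valued features, since those underlie Theorems 4 and 5. Bounding Fisher information through bounded likelihood ratios is standard in local privacy (Barnes et al., 2020).

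## 7 Conclusion

With noisy identifiers, private release has a sharp threshold at $\eta=2/3$. Above it, the joint distribution can be learned for any number of parties. Below it, second and third moments remain learnable from long identifiers, but logistic regression over sufficiently many parties does not.

**Future work.** Our exponents meet as the number of parties grows, but need not meet for a fixed number. For four-party moments and bit strings, consistency remains undecided for $\eta$ between about $0.527$ and $5/9$. The lower bounds require $q<1$ and $\delta\le n^{-3/2}$. The algorithms require a known identifier law that is independent of the attributes. It would be useful to relax each of these conditions.

## A Proofs of Useful Lemmas

**Lemma 4.** *If $r\ge2$ and $\gamma(r)<\bar\gamma<3/2$, there is a set $A$ on $O(\log n)$ fields that satisfies (1).*

*Proof.* Let $p=r/\bar\gamma$, so that $1<p<p(r)$. Some $f\ge0$ on one field has $\|Wf\|_r>\|f\|_p$. Decompose its tensor power into level sets, $f^{\otimes b}=\sum_ic_i\mathbf 1_{E_i}$. There are at most $(b+1)^C$ of them, and $c_i\mathbb P[E_i]^{1/p}\le\|f\|_p^b$. By the triangle inequality,
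$$\|Wf\|_r^b\le(b+1)^C\,\|f\|_p^b\,\max_i\frac{\|W\mathbf 1_{E_i}\|_r}{\mathbb P[E_i]^{1/p}}.$$
For a large constant $b$, the maximum must exceed 1. So some set $E$, of probability $a$, has $\mathbb E(W\mathbf 1_E)^r>a^{\bar\gamma}$. This forces $0<a<1$.

Take the Cartesian power $A=E^t$, where $t$ is the least integer with $a^t\le1/n$. Then $\rho=\big(\mathbb E(W\mathbf 1_E)^r\big)^t\ge(a/n)^{\bar\gamma}$. ∎

**Lemma 5.** *Suppose Assumption 1 holds, all attributes are $\pm1$, and each of the first $r$ parties has at least $d$ attributes. For $a\in[d]^r$ put $\chi_a=\prod_{j\le r}x^j_{a_j}$, and let*
$$\mathcal P_\theta=\mathcal P_0+\sum_a\theta_a\chi_a\cdot\mathrm{Unif}.$$
*Fix a private release with $\delta\le n^{-3/2}$, and a point $\theta$ with $\mathcal P_\theta\ge\frac14\mathrm{Unif}$. There are numbers $\mathcal J_a(\theta)\ge0$ such that every bounded function $F$ of the release satisfies*
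$$\Big|\frac{\partial}{\partial\theta_a}\mathbb E_\theta F\Big|\le\sqrt{\mathcal J_a(\theta)\,\mathbb E_\theta F^2}+\frac{C\|F\|_\infty}{\sqrt n},\qquad \sum_a\mathcal J_a(\theta)\le Cd^rn^{2-r}\Lambda_r(n\varepsilon^2/d).$$
*Here $C$ depends only on $m$ and $q$.*

*Proof.* **Step 1: make the messages independent.** Let $n_0=nq(1-q)^{m-1}/4$. Since $\mathcal P_\theta\ge\frac14\mathrm{Unif}$, the subjects split into independent Poisson processes $\Pi_0,\Pi_1,\dots,\Pi_m$. For $j\ge1$, the process $\Pi_j$ has mean size $n_0$, and its subjects have uniform attributes and appear only at party $j$. The process $\Pi_0$ contains everyone else.

Condition on $\omega=(B,\Pi_0)$. The messages are now independent, with laws $Q_1,\dots,Q_m$.

For a record $\xi=(u,x^j)$, let $N_\xi$ be the number of its copies contributed by $\Pi_j$. These counts are independent Poisson variables with means $n_0\nu_j(\xi)$, where $\nu_j=\mu\otimes\mathrm{Unif}$. A Poisson variable of mean $\lambda$ satisfies $\mathbb Eh(N+1)=\mathbb E[Nh(N)]/\lambda$. So after $\xi$ is added to $D^j$, the law of $M_j$ has $Q_j$-density
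$$L_{j,\xi}=\frac{\mathbb E[N_\xi\mid M_j,\omega]}{n_0\nu_j(\xi)}.\tag{2}$$

Let $\bar L_{j,\xi}$ be $L_{j,\xi}$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. The privacy inequalities survive averaging over $\Pi_j$. They give $\mathbb E(L_{j,\xi}-e^\varepsilon)_+\le\delta$ and $\mathbb E(e^{-\varepsilon}-L_{j,\xi})_+\le\delta$. Hence
$$\mathbb E_{Q_j}|L_{j,\xi}-\bar L_{j,\xi}|\le2\delta.\tag{3}$$

**Step 2: extract a feature map.** For $j\le r$ and $b\le d$, average over a uniform $x^j$ to define
$$\varphi_{j,b}(u)=\mathbb E_{x^j}\big[x^j_b\,\bar L_{j,(u,x^j)}\big]\in L^2(Q_j).$$
By Bessel's inequality, for every value of the message,
$$\sum_b\varphi_{j,b}(u)^2\le(e^\varepsilon-1)^2\le4\varepsilon^2.\tag{4}$$
We claim that every $f$ with $\|f\|_{L^2(\mu)}\le1$ satisfies
$$\mathbb E_{Q_j}\big(\mathbb E_u[f(u)\varphi_{j,b}(u)]\big)^2\le C_0/n,\tag{5}$$
for a constant $C_0\ge4$.

Write $f=f_1+f_2$, where $f_1=f\,\mathbf 1\{|f|\le\sqrt n\}$. Then $\mathbb E|f_2|\le n^{-1/2}$, so (4) gives $|\mathbb E_u f_2\varphi_{j,b}|\le2/\sqrt n$.

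Let $X=\mathbb E_uf_1\varphi_{j,b}$, and let $X^0$ be the same expression with $L$ in place of $\bar L$. By (2), $X^0$ is a conditional expectation of $n_0^{-1}\sum_\xi f_1(u)x^j_bN_\xi$. This sum has mean zero and variance at most $1/n_0$, so $\mathbb E(X^0)^2\le1/n_0$. Also $|X|\le2$, and (3) gives $\mathbb E|X-X^0|\le2\delta\sqrt n\le2/n$. Therefore
$$\mathbb EX^2\le\mathbb E[XX^0]+\frac4n\le\frac12\mathbb EX^2+\frac1{2n_0}+\frac4n.$$
This proves (5).

Now put $\phi_j=\sqrt{n/(C_0d)}\,(\varphi_{j,b})_{b\le d}$. Its values span a finite-dimensional subspace of $L^2(Q_j)^d$. By (4), $\|\phi_j(u)\|^2\le n\varepsilon^2/d$. By (5), the operator $f\mapsto\mathbb E[f\phi_j]$ is a contraction, and so is its adjoint $v\mapsto\langle v,\phi_j(\cdot)\rangle$. Thus $\phi_j\in\Phi(n\varepsilon^2/d)$.

**Step 3: differentiate.** Let $t$ be an additional subject with uniform attributes, and let $\xi_j$ be its records. By Lemma 3(3) and $\mathbb E\chi_a=0$,
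$$\frac{\partial}{\partial\theta_a}\mathbb E_\theta F=n\,\mathbb E_\omega\mathbb E_{Q_1\otimes\dots\otimes Q_m}\Big[F\cdot\mathbb E_t\Big(\chi_a(x)\prod_{j:I_j=1}L_{j,\xi_j}\Big)\Big].$$
Replace the factors $L$ by $\bar L$ one at a time. By independence and (3), the total error is at most $Cn\delta\|F\|_\infty\le C\|F\|_\infty/\sqrt n$.

Terms in which a party $j\le r$ is absent vanish, because $x^j_{a_j}$ has mean zero. Conditioning on $z$, what remains is $\mathbb E[FS_a]$, where
$$S_a=nq^r\,\mathbb E_z\Big[\prod_{j\le r}W\varphi_{j,a_j}(z)\prod_{j>r}b_j(z)\Big],\qquad b_j(z)=1-q+q\,\mathbb E_{\xi_j}[\bar L_{j,\xi_j}\mid z]\in[0,e].$$
Set $\mathcal J_a=\mathbb ES_a^2$. Cauchy–Schwarz gives the first claim.

For the second, expand the square using independent $z,z'$. The expectation over the messages factorizes, so
$$\sum_a\mathbb E[S_a^2\mid\omega]=n^2q^{2r}\Big(\frac{C_0d}n\Big)^r\,\mathbb E_{z,z'}\prod_{j\le r}\langle W\phi_j(z),W\phi_j(z')\rangle\prod_{j>r}\mathbb E_{Q_j}[b_j(z)b_j(z')].$$
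The last product lies in $[0,e^{2m}]$. By Hölder's inequality, the first product has expected absolute value at most $\Lambda_r(n\varepsilon^2/d)$. Averaging over $\omega$ finishes the proof. ∎

**Lemma 6.** *Under Assumption 3, $\Lambda_r(k)\le k^{\,r-2+2\alpha_+(r)}$ for all $r\ge2$, $k\ge1$ and $\ell$.*

*Proof.* Since $s/g(s)=\max\{2,p(s)\}$, Lemma 2 gives, for every $s\ge2$,
$$\mathbb E|Wf|^s\le\big(\mathbb E|f|^{s/g(s)}\big)^{g(s)}.\tag{6}$$
Take $\phi\in\Phi(k)$ and define
$$K(u,u')=\frac{\langle\phi(u),\phi(u')\rangle}k,\quad H(z,u')=\frac{\langle W\phi(z),\phi(u')\rangle}k,\quad \kappa(z,z')=\frac{\langle W\phi(z),W\phi(z')\rangle}k.$$
The definition of $\Phi(k)$ gives $|K|\le1$. It also gives $\mathbb E_uK(u,u')^2\le1/k$ for every $u'$, and $\mathbb E_{u'}H(z,u')^2\le1/k$ for every $z$.

Write $g=g(r)\in[1,r/2]$ and $s=r+2-2g\ge2$. Fix $z$ and apply (6) in the second variable. Then apply Hölder's inequality, using $r/g=2(1-1/g)+s/g$:
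$$\mathbb E_{z'}|\kappa|^r\le\big(\mathbb E_{u'}|H|^{r/g}\big)^g\le\big(\mathbb E_{u'}H^2\big)^{g-1}\,\mathbb E_{u'}|H|^s\le k^{1-g}\,\mathbb E_{u'}|H|^s.$$
Next fix $u'$ and apply (6) in the first variable. Since $|K|\le1$ and $s/g(s)\ge2$,
$$\mathbb E_z|H|^s\le\big(\mathbb E_uK^2\big)^{g(s)}\le k^{-g(s)}.$$
Together these give $\mathbb E|\kappa|^r\le k^{1-g(r)-g(s)}=k^{2\alpha_+(r)-2}$. Multiply by $k^r$. ∎

## B Proofs in Section 4

### Proof of Theorem 1

Choose $\bar\gamma>\gamma(r)$ and $\zeta>0$ with $\bar\gamma+r\zeta\le3/2-\alpha$. Take $A$ from Lemma 4.

**Discarding is rare.** Let $V(u)$ be the number of filters that contain $u$. By Hoeffding's inequality, with probability at least $1-n^{-3}$ every symbol occurs in $u$ with at most $1+\tau_n$ times its expected frequency, where $\tau_n=C\sqrt{\log n/\ell}=o(1)$. For such $u$, summing over the strings in $A$ gives
$$\mathbb P_{S_i}[u\in A_i]\le\Big(\frac{1+\tau_n}{1-h/\ell}\Big)^h\frac1n=n^{-1+o(1)}.$$
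So $V(u)$ is binomial with mean at most $n^{o(1)}$. By Chernoff's bound, $\mathbb P[V(u)>\Delta]\le2n^{-3}$ for large $n$. Hence $\mathbb EV(u)^2\le2\Delta^2$, and with probability $1-O(n^{-2})$ no record is discarded. We may therefore analyze the algorithm without discarding.

**Means.** Fix $x$, and let $N_i^j$ be the counts before noise. Given $B$, the law of $(N_i^j)_j$ depends on neither $i$ nor $B$. Each count is Poisson with mean at most 1. The noise variables are independent and centered, so
$$a_K:=\mathbb E[\hat a_K\mid B]=\mathbb E\prod_{j\in K}N_1^j\le C.$$
With $a_K$ in place of $\hat a_K$, the sum over partitions in Algorithm 1 is the joint cumulant of $(N_1^j)_{j\in J}$. By Lemma 3(1), it equals $nq^r\rho\,\mathcal P_J(x)$.

**Variances.** Given the counts, the terms of $n\hat a_K$ are independent, and their expected total variance is at most $Cn(\Delta/\varepsilon)^{2r}$. The conditional mean of $n\hat a_K$ is $H=\sum_i\prod_{j\in K}N_i^j$.

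Adding a subject with identifiers $u^1,\dots,u^m$ changes $H$ by at most
$$\sum_{j\in K}\ \sum_{i:\,u^j\in A_i}\ \prod_{l\in K}(1+N_i^l).$$
Given $B$ and these identifiers, this has $L^2$ norm at most $C\sum_jV(u^j)$. Lemma 3(2) then gives $\mathbb E\operatorname{Var}(H\mid B)\le Cn\Delta^2$.

Thus $\hat a_K-a_K=O_{\mathbb P}(n^{r\zeta-1/2})=o_{\mathbb P}(1)$. The cumulant is a fixed polynomial in the bounded quantities $a_K$, so its error has the same order. Dividing by $nq^r\rho\ge cn^{1-\bar\gamma}$ gives error $O_{\mathbb P}(n^{\bar\gamma+r\zeta-3/2})=O_{\mathbb P}(n^{-\alpha})$. ∎

### Proof of Theorem 2

Apply Lemma 5 with $d=1$. Since $\Lambda_r$ is nondecreasing, Lemma 6 gives
$$\mathcal J\le Cn^{2-r}\Lambda_r(n)\le Cn^{2\alpha_+(r)}.$$
Take $F$ to be the indicator of an event, and integrate the derivative bound from $0$ to $\theta$. This proves the total variation bound.

For $\theta=c\min\{1,n^{-\alpha_+(r)}\}$ with $c$ small, the distance is at most $1/2$, while the two values of $\mathbb E\chi$ differ by $\theta$. Under one of the two laws, any estimator therefore errs by at least $\theta/2$ with probability at least $1/4$. ∎

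### Proof of Theorem 3

By Lemma 2, $g(r)\le\gamma(r)\le1/\eta$, and both $g(r)$ and $\gamma(r)$ tend to $1/\eta$. In particular $r+2-2g(r)\to\infty$. Hence
$$\alpha_-(r)\ge\tfrac32-\tfrac1\eta,\qquad \alpha_+(r)\to\tfrac32-\tfrac1\eta.$$

**Part 1.** The claims about rates follow from Theorems 1 and 2 with $r=m$.

For general bounded attributes, each party first rounds its attributes to a finite grid containing $\pm1$. This preserves privacy. The analyst projects the estimate onto the probability simplex. Theorem 1 holds uniformly in $\mathcal P$ for each fixed grid, so we may refine the grid slowly enough that $\hat{\mathcal P}\to\mathcal P$ weakly, in probability.

The estimated logistic risks are then convex and converge pointwise in probability to the true risk. Minimizers of such functions converge in probability to the unique minimizer of the limit (Newey and McFadden, 1994, Theorem 2.7).

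**Part 2.** Choose an even $r$ with $\alpha_+(r)\le0$, and set $m_0=r$. For $m\ge r$, party $j$ holds a bit $x_j$, and party 1 also holds the label $y$. With $S=x_1+\dots+x_r$ and $\chi=x_1\cdots x_r$, let
$$\mathcal P_\theta(x,y)=2^{-m-1}\big(1+y\tanh(bS)+\theta\chi\big),\qquad 0<b\le\tfrac1{4r},\quad|\theta|\le\tfrac12.$$
These laws satisfy the hypothesis of Theorem 2. They have full support, so each has a unique logistic minimizer $w^*_\theta$. At $\theta=0$ the logistic model is correct, and $w_0^*=2b\,v$, where $v$ is the indicator vector of the first $r$ coordinates.

The gradient of the loss is $\frac12x\,(\tanh(w^\top x/2)-y)$. Under $\mathcal P_\theta$, the derivative of the risk at $w_0^*$ in direction $v$ is therefore
$$\frac\theta2\,\mathbb E_{\mathrm{Unif}}\big[\chi S\tanh(bS)\big]=\frac\theta2\big(r!\,c_{r-1}b^{r-1}+O(b^{r+1})\big).$$
Here $c_{r-1}\ne0$ is the Taylor coefficient of $\tanh$ of odd degree $r-1$. We used $\mathbb E[\chi S^i]=0$ for $i<r$ and $\mathbb E[\chi S^r]=r!$.

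Fix $b$ small enough that the bracket is nonzero. Then $w^*_\theta\ne w_0^*$ for every $\theta\ne0$. By Theorem 2 there is a fixed $\theta>0$ for which the two releases are within total variation distance $1/2$, for all $n$ and $\ell$. A consistent estimator would distinguish them with probability tending to 1, which is impossible. ∎

### Proof of Theorem 4

**Part 1.** Write $\Lambda=\Lambda_2(k)$, and note that $\Lambda\le k\le n/d$. The claim is trivial if $\Lambda<4$, so assume $\Lambda\ge4$.

The centered map $\phi$ lies in $\Phi(k)$, and $\|G\|_{\rm op}\le1$. The matrix corresponding to $\phi_0$ is $4G+(\mathbb E\phi_0)(\mathbb E\phi_0)^\top$, and its Frobenius norm is $\sqrt\Lambda$. Since $\|\mathbb E\phi_0\|\le1$, we get $\|G\|_F^2\ge\Lambda/64$.

We show that for every attribute $a$ and every vector $v$,
$$\mathbb E\big((\hat\Sigma-\Sigma)v\big)_a^2\le C\|v\|^2/\Lambda.\tag{7}$$
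By splitting $v$ into $m$ blocks, we may take it to be a unit vector supported on one party. If that party holds $a$, the left side is at most $2/(nq)+(d\sigma/(nq))^2\le C/k$.

Otherwise put $X=Y_a$ and $X'=\sum_bv_bY_b$. Both vectors are centered, and both have covariance at most $3I$. By Lemma 3(1), $\mathbb E[XX'^\top]=q^2(\Sigma v)_aG$, so the estimate is unbiased. Expanding fourth moments into cumulants gives
$$\operatorname{Var}(X^\top GX')=\operatorname{tr}\big(G\operatorname{Cov}(X')\,G\operatorname{Cov}(X)\big)+q^4(\Sigma v)_a^2\operatorname{tr}G^4+\frac{q^2}n\,\mathbb E\big[x_a^2(v^\top x)^2\big]\,\mathbb E\big(\phi(u^1)^\top G\phi(u^2)\big)^2.$$
The last expectation is at most $k\,\mathbb E\|G\phi(u^2)\|^2\le k\|G\|_F^2$. Each term is thus at most $C\|G\|_F^2$, which proves (7). When $v$ is a coordinate vector, this argument needs only Assumption 2 and no eigenvalue bound.

By (7) and Markov's inequality, $\|\hat\Sigma-\Sigma\|_F\le1/4$ except with probability $Cd^2/\Lambda$. On that event $\|\hat\Sigma_{SS}^{-1}\|_{\rm op}\le4$. Let $v=e_b-w^*$, with $w^*$ extended by zeros, so that $\|v\|\le5$. Then
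$$\hat w-w^*=\hat\Sigma_{SS}^{-1}\big((\hat\Sigma-\Sigma)v\big)_S.$$
A second use of (7) bounds the failure probability by $Cd/(\beta^2\Lambda)+Cd^2/\Lambda$. The first term dominates when $\beta\le d^{-1/2}$.

**Part 2.** We use the van Trees argument (Gill and Levit, 1995). Apply Lemma 5 with $r=2$ and $\mathcal P_0=\mathrm{Unif}$. Put $\Lambda=\Lambda_2(n\varepsilon^2/d)$ and $t=\frac12(\Lambda+d^4)^{-1/2}$, and let $\theta\in[-t,t]^{d\times d}$.

Since $\sum_a|\theta_a|\le1/2$, both the density condition and the eigenvalue condition hold. Regressing attribute $b$ of party 2 on the attributes of party 1 gives column $b$ of $\theta$. The outputs for these $d$ tasks form an estimate $\hat\theta$. Clip its entries to $[-t,t]$, which can only reduce the error.

Let $\varpi$ be the product prior with coordinate density $t^{-1}\cos^2(\pi\theta_a/(2t))$. Each coordinate has Fisher information $\pi^2/t^2$. Let $\mathcal R_a$ be the Bayes squared error of $\hat\theta_a$, and let $\bar{\mathcal J}_a=\int\mathcal J_a\varpi$. Integrate by parts, and apply Lemma 5 at each $\theta$ to $F=\hat\theta_a-\theta_a$, with the subtracted constant held fixed:
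$$1=\int\varpi\,\partial_a\mathbb E_\theta\hat\theta_a+\int(\partial_a\varpi)\,(\mathbb E_\theta\hat\theta_a-\theta_a)\le\sqrt{\mathcal R_a}\Big(\sqrt{\bar{\mathcal J}_a}+\frac\pi t\Big)+\frac C{\sqrt n}.$$
For large $n$ this gives $\mathcal R_a\ge c/(\bar{\mathcal J}_a+t^{-2})$. Since $\sum_a\bar{\mathcal J}_a\le Cd^2\Lambda$, Jensen's inequality gives $\sum_a\mathcal R_a\ge cd^2t^2$.

So for some $\theta$, some column has mean squared error at least $cdt^2$. Its squared error never exceeds $4dt^2$. It is therefore at least $cdt^2/2$ with probability at least $c/8$. ∎

### Proof of Theorem 5

Since $Z$ and $U$ are dependent, there is a function $\psi$ on one field with $|\psi|\le1$, $\mathbb E\psi(U)=0$ and $\lambda:=\mathbb E(W\psi)^2>0$. Let $s=\lfloor\sqrt n/\sigma_{\varepsilon,\delta}\rfloor$, and take disjoint sets $T_1,T_2,T_3$ of $s$ fields each. Party 1 publishes
$$Y^1_{ab}=\frac1{\sqrt n}\sum_{(u,x)\in D^1}x\,\psi(u_a)\psi(u_b)+\mathcal N(0,1),\qquad a\in T_1,\ b\in T_2.$$
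Parties 2 and 3 publish $Y^2_{bc}$ and $Y^3_{ca}$ in the same way, with $c\in T_3$. The sensitivity is at most $s/\sqrt n$, so the release is private.

Let $F=\sum_{a,b,c}Y^1_{ab}Y^2_{bc}Y^3_{ca}$. By Lemma 3(1), a joint cumulant of $i$ released entries is $O(n^{1-i/2})$. It vanishes if some field occurs exactly once among those entries. Hence
$$\mathbb EF=s^3n^{-1/2}q^3\lambda^3\,\mathbb E[x^1x^2x^3].$$

Expand $\mathbb EF^2$ over two index triples and over the partitions of the six entries. The partition into the two original triples gives $(\mathbb EF)^2$. Blocks of size one vanish. A nonzero block of size two consists of the same entry twice, and a nonzero block of size three contains one entry from each party. The remaining partitions contribute as follows.

| Block sizes | Free indices | Contribution |
|---|---|---|
| 2, 2, 2 | 3 | $O(s^3)$ |
| 2, 4 | at most 4 | $O(s^4/n)$ |
| 3, 3, mixing the triples | at most 4 | $O(s^4/n)$ |
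| 6 | 6 | $O(s^6/n^2)$ |

Since $s^2\le n$, we have $\operatorname{Var}F\le Cs^3$. The unbiased rescaling of $F$ has root mean squared error at most $C\sqrt n/s^{3/2}\le C\sigma_{\varepsilon,\delta}^{3/2}n^{-1/4}$. ∎

### Proof of Proposition 6

Use $\psi$ and $\lambda$ from the previous proof. It suffices to estimate, for each $x$, the number $N_x$ of subjects with attributes $x$ who appear in all tables. Indeed $N_x/(nq^m)=\mathcal P(x)+O_{\mathbb P}(n^{-1/2})$.

**Part 1.** Call records in different tables *close* if $\ell^{-1}\sum_a\psi(u_a)\psi(u'_a)>\lambda/2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ two records are close exactly when they belong to the same subject.

For each $x$, compute the maximum number of disjoint $m$-tuples of pairwise close records, one from each table, with attributes $x$. On the event above, this equals $N_x$. On any input, adding a record changes it by at most 1. Laplace noise of scale $C/\varepsilon$ therefore suffices.

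**Part 2.** Write $\sigma=\sigma_{\varepsilon,\delta}$. Give each party $j<m$ its own set $T_j$ of $n$ fields. Fix $x$, and let $c_{ij}$ indicate that subject $i$ appears in table $j$ with value $x^j$. For every value $x^j$, party $j$ publishes
$$Y_a^j=\sum_ic_{ij}\,\psi(u^j_{i,a})+\mathcal N(0,n\sigma^2),\qquad a\in T_j.$$
This is private by Lemma 1. For each of its records $i$, party $m$ then computes
$$V_{ij}=\frac1{n\lambda}\sum_{a\in T_j}\psi(u^m_{i,a})\,Y^j_a,\qquad V_i=c_{im}\prod_{j<m}V_{ij}.$$

Condition on the attributes, the indicators and the number of subjects, which is at most $2n$ with probability $1-o(1)$. The families $(V_{ij})_i$ are independent across $j$, because they use different fields. Direct expansion gives
$$\mathbb EV_{ij}=c_{ij},\qquad \mathbb EV_{ij}^4\le C\sigma^4,\qquad \operatorname{Cov}(V_{ij},V_{i'j})=c_{ij}c_{i'j}/n\quad(i\ne i').$$
So $\sum_iV_i$ has mean $N_x$ and variance at most $Cn\sigma^{2(m-1)}$.

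Party $m$ clips each $V_i$ at $\pm\sqrt n\,\sigma^{m-1}$. It publishes the sum for every $x$, with Laplace noise of scale $C\sqrt n\,\sigma^{m-1}/\varepsilon$. This is private for every value of the earlier messages. By the fourth moment bound, clipping occurs with probability $O(1/n)$. The error in $N_x$ is therefore $O_{\mathbb P}(\sigma^m\sqrt n)$. ∎
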